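# How Many Rounds Does Local Information Privacy Need? A Sharp Threshold for Predicting Aggregates of Independent Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local information privacy (LIP) limits how far a release can move the curator's belief about each user. For independent users with known priors, sums and histograms are estimated optimally in one round. We study arbitrary aggregates in this setting, with finite alphabets of any size and with the data itself protected. Utility is the fraction of the aggregate's variance that the curator explains. Suppose an $\epsilon$-LIP protocol with unlimited interaction explains a fraction $\delta$. We show that this guarantees an $r$-round protocol with utility bounded away from zero, uniformly over all instances, if and only if $\delta>(1-e^{-\epsilon})^{2r+2}$. For local differential privacy (LDP), the same holds with $\tanh(\epsilon/2)$ in place of $1-e^{-\epsilon}$. Our protocol takes one bit from each user. For fixed $\epsilon$, it attains utility quasi-polynomial in $\delta$ in $O(\log(1/\delta))$ rounds. The proof characterizes the predictable aggregates by an explicit index that does not depend on the privacy budget. We also show that, for small $\epsilon$, no fixed number of rounds is nearly lossless.

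**Index Terms:** privacy-preserving data aggregation, local information privacy, interactive protocols, noise stability.

## 1 Introduction

A curator often wants more than a total. Measures of inequality, counts of matching records and outcomes of multi-stage decisions all depend nonlinearly on the users' data. For such quantities, the best question to ask one user may depend on what others have answered. Each round of questions delays the result, so a designer needs to know how much interaction is necessary.

### 1.1 Local Privacy Notions

In the local model, users randomize their data before an untrusted curator sees it. LDP [3] compares the likelihoods of a release under different inputs. LIP, introduced by Jiang, Li and Tandon [1] as a local form of information privacy [2], compares the curator's posterior with a known prior.

Jiang et al. pose aggregation as the estimation of a function of independent users' data under mean square error (MSE). For weighted sums and histograms, they decompose the problem into one problem per user.

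### 1.2 Beyond Additive Aggregates

This decomposition fails for quadratic functions. Let $n$ users hold random signs. Let one further user hold a random sign and a random pointer to one of them. The aggregate is her sign times the sign she points to.

In two rounds, the $n$ users announce noisy signs, and she announces a noisy product of her sign with the relevant announcement. This explains a constant fraction of the variance. Every one-round protocol explains only $O(1/n)$, as Theorem 4 shows.

Interaction can therefore decide whether an aggregate can be predicted at all. We show that the number of rounds needed is nevertheless determined by the budget and the attainable utility, whatever the size of the instance.

### 1.3 Related Work

The closest result is due to Kairouz, Oh and Viswanath [4]. They prove that when each party holds one bit, non-interactive randomized response (RR) is optimal under differential privacy for every function. The example above shows that this does not extend to general alphabets, which are our subject. For binary sums, limits of interaction were studied by Beimel, Nissim and Omri [5]. Gains from interaction for quadratic statistics appear in [8], [9].

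Joseph, Mao, Neel and Roth [6] convert fully interactive protocols into sequential ones by drawing more users from a common distribution. Joseph, Mao and Roth [7] prove exponential separations, using many users who hold copies of the same inputs. In our setting the inputs are independent and no user can be replaced by a fresh one.

Several ideas in the proofs have earlier sources.

- Noise stability is the subject of Benjamini, Kalai and Schramm [10].
- Theorem 1 is an interactive relative of Witsenhausen's tensorization of maximal correlation [11]. Its single-user LDP constant is that of Asoodeh and Zhang [12].
- Girish, Sinha, Tal and Wu [13] use martingales to analyze the low-degree behavior of communication protocols.
- We use color coding [14], public samples to shorten a report to one bit [15], pointer chasing [16], and a multiscale ordering like that of [17].

### 1.4 Main Contributions

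All results assume independent users, known priors and finite alphabets, with each user's own data as the secret.

(1) We bound the utility of every interactive protocol by a noise stability of the aggregate. Under LIP, the bound is exact for every aggregate when all prior probabilities are at least $1/(1+e^\epsilon)$.

(2) For arbitrary priors, we characterize the aggregates for which a constant fraction of the variance can be explained.

(3) We find the exact threshold above which $r$ rounds guarantee a constant fraction, under both LIP and LDP. The fraction retained is smaller than the original one, and for $\epsilon\le0.01$ we show that some loss is unavoidable under LIP.

(4) For symmetric aggregates of identically distributed users, we show that one round suffices to retain a constant fraction.

### 1.5 Paper Organization

Section 2 recalls the privacy notions and Section 3 formulates the problem. Section 4 presents the mechanisms and results, and Section 5 concludes. The longer proofs are in the appendices.

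## 2 Privacy Definitions and Relationships

### 2.1 Privacy Definitions

Let $X=(X_1,\dots,X_N)$ have independent coordinates, where $X_i$ has a full-support prior $P_i$ on a finite set $\mathcal X_i$. Let $Y$ be everything the curator observes.

**Definition 1 (LIP [1]).** The release is $\epsilon$-LIP if, for all $i$, all $x\in\mathcal X_i$ and all possible $y$,
$$e^{-\epsilon}\le \frac{\Pr(X_i=x\mid Y=y)}{P_i(x)}\le e^{\epsilon}.$$

**Definition 2 (LDP [3], [6]).** The release is $\epsilon$-LDP if $\Pr(Y=y\mid X=x)\le e^\epsilon\Pr(Y=y\mid X=x')$ for all $y$ and all $x,x'$ that differ in one coordinate.

### 2.2 Relationship between the Definitions

By Bayes' rule, $\epsilon$-LDP implies $\epsilon$-LIP. Both definitions constrain the complete release, so the budgets of a user's separate messages need not add up to $\epsilon$. We treat the two notions together by writing
$$\lambda=\begin{cases}1-e^{-\epsilon}&\text{under LIP},\\ \tanh(\epsilon/2)&\text{under LDP}.\end{cases}$$

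## 3 Models and Problem Formulation

### 3.1 System and Threat Models

A protocol draws public coins and then runs finitely many rounds. In each round, all users simultaneously post a message, which may be blank. A message depends on the sender's data, her private coins, the public coins and the earlier rounds. Coins and messages take finitely many values.

The curator is honest but curious. It knows the priors and observes the transcript $Y$, including the public coins. A protocol is *simple* if each user sends at most one bit in total.

For the analysis, list the messages of each round in the order $1,\dots,N$ and call each message a *step*. Let $1+m_i(s)$ be the density, relative to $P_i$, of the posterior of $X_i$ after step $s$. Thus $m_i(s)$ is a centered function on $\mathcal X_i$. We write $m_i$ for its final value and $\Delta m_i(s)$ for its increment.

**Lemma 1.** *Every protocol has the following properties.*

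1. *Given any history, the users' data are independent. Given the earlier rounds, the messages of a round are independent.*
2. *Each $m_i(s)$ is a martingale starting at $0$. It moves only at user $i$'s steps, by an amount determined by her message and the history before that round. Any function that is affine in each $m_i(s)$ separately is a martingale.*
3. *Under $\epsilon$-LIP, $e^{-\epsilon}\le1+m_i(s)\le e^\epsilon$ at every step. Under $\epsilon$-LDP, also $\max(1+m_i)\le e^\epsilon\min(1+m_i)$.*

*Proof.* Given the data and the coins, the likelihood of a history is a product of one factor per user. A message changes only its sender's factor, and posteriors are martingales. This proves parts 1 and 2. The density $1+m_i$ is proportional to user $i$'s factor averaged over her private coins. Hence part 3 holds at the end, and the LIP bounds pass to earlier steps by conditional expectation. ∎

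### 3.2 General Utility Definition

An *aggregate* is any function $f:\prod_i\mathcal X_i\to\mathbb R^q$. Unmarked norms and inner products are those of $L^2$. The least MSE given $Y$ is $\operatorname{Var}f-U$, where
$$U=\big\|\,\mathbb E[f\mid Y]-\mathbb Ef\,\big\|^2$$
is the utility gain of [1]. When $\operatorname{Var}f=1$, it is the fraction of variance explained. Let $\mathrm{OPT}_r(f)$ be the supremum of $U$ over $r$-round protocols with budget $\epsilon$, and let $\mathrm{OPT}(f)=\sup_r\mathrm{OPT}_r(f)$.

We use the orthogonal Hoeffding decomposition $f=\sum_Sf_S$. The component $f_S$ depends only on the users in $S$ and is centered in each of their variables. Put $f_k=\sum_{|S|=k}f_S$ and $f_{>r}=\sum_{k>r}f_k$. The *degree* of $f$ is the largest $k$ with $f_k\ne0$.

For functions $A,u$ on $\mathcal X_j$, write $A[u]=\mathbb E[A(X_j)u(X_j)]$, and similarly for several variables. Lemma 1 gives
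$$\mathbb E[f\mid Y]=\sum_S f_S\big[(m_i)_{i\in S}\big].\tag{1}$$

### 3.3 Problem Formulation

For degree one, the terms of (1) are orthogonal by Lemma 1. User $i$ can reproduce the law of $m_i$ alone, by reporting $m$ with probability $\Pr(m_i=m)(1+m(X_i))$. Hence $\mathrm{OPT}_1=\mathrm{OPT}$, and the decomposition of [1] survives interaction.

For general aggregates and $0<\delta\le\lambda^2$, define
$$\Gamma_r(\delta)=\inf\{\mathrm{OPT}_r(f):\ \operatorname{Var}f=1,\ \mathrm{OPT}(f)\ge\delta\}.$$
The infimum ranges over all numbers of users, alphabets, priors and aggregates. Theorem 1 shows that utilities above $\lambda^2$ do not occur. We ask when $\Gamma_r(\delta)$ is positive.

## 4 Mechanism Design and Utility-Privacy Tradeoff

### 4.1 Utility Bound for Unlimited Interaction

The RR mechanism of [1, Theorem 3] reports $X_i$ with probability $1-e^{-\epsilon}$ and otherwise reports a fresh sample from $P_i$. Its posterior density after output $y$ is
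$$e^{-\epsilon}+(1-e^{-\epsilon})\mathbf 1_{\{x=y\}}/P_i(y).$$
It is therefore $\epsilon$-LIP exactly when every $P_i(y)\ge1/(1+e^\epsilon)$, a condition not stated in [1].

**Theorem 1.** *Every $\epsilon$-LIP or $\epsilon$-LDP protocol, with any number of rounds, satisfies*
$$U\le\sum_{k\ge1}\lambda^{2k}\|f_k\|^2$$
*with the corresponding $\lambda$. Under LIP, if all prior probabilities are at least $1/(1+e^\epsilon)$, one round of RR attains equality for every $f$.*

The proof is in Appendix A. On large alphabets the bound can be far from attainable, because a user can describe only a few features of her data.

### 4.2 Predictable Aggregates under Arbitrary Priors

Fix an ordered partition of the users into blocks $B_1,\dots,B_k$. Write $x_{<t}$ and $x_{>t}$ for the data of the blocks before and after $B_t$. A function $H$ is *$k$-linear* if $H_S=0$ unless $S$ contains exactly one user from each block.

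Let $\mathcal V_t$ be the $L^2$ space of $\mathbb R^q$-valued functions of $x_{>t}$. For $j\in B_t$, the *slice* $H_{t,j}$ is $\sum_{S\ni j}H_S$. With $x_{<t}$ fixed, we view it as a centered map $H_{t,j}(x_{<t}):\mathcal X_j\to\mathcal V_t$.

For such a map $A$, let $s_1,s_2,\dots$ be the singular values of the operator $w\mapsto\langle A(\cdot),w\rangle$ from $\mathcal V_t$ to $L^2(P_j)$. Define
$$\|A\|_*^2=\Big(\sum_a s_a^{4/3}\Big)^{3/2}+\big(\mathbb E\|A(X_j)\|^4\big)^{1/2}.$$
The first term penalizes dependence on many features, and the second penalizes dependence on rare values.

**Definition 3 (Predictability index).** For a $k$-linear $H$, let
$$\|H\|_\square=\max_{t\le k}\Big(\sum_{j\in B_t}\mathbb E\,\|H_{t,j}(X_{<t})\|_*^2\Big)^{1/2}.$$
The index $I_k(f)$ is the maximum of $\langle f,H\rangle$ over all ordered partitions into $k$ blocks and all $k$-linear $H$ with $\|H\|_\square\le1$. It is zero if $k>N$.

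The constraint says that, once the earlier blocks are known, $H$ essentially needs only a few bounded features of each user in the current block. For each partition, the maximum is a convex program. Since $\|H\|\le\|H\|_\square$, we have $I_k(f)\le\|f_k\|$.

**Theorem 2.** *There is an absolute constant $C\ge1$ such that the following hold whenever $\operatorname{Var}f=1$ and $k\ge1$.*

*(a) Every $\epsilon$-LIP protocol, with any number of rounds, satisfies*
$$\|\mathbb E[f_k\mid Y]\|\le(Ce^\epsilon k)^k\,I_k(f).$$

*(b) For every $\epsilon'>0$, with $\rho=\min\{1/2,\tanh(\epsilon'/2)\}$, some simple $k$-round $\epsilon'$-LDP protocol satisfies*
$$U\ge\Big(\frac{\rho\,I_k(f)}{8k}\Big)^{36k}.$$

The proofs are in Appendices B and C. We next describe the mechanism behind part (b).

### 4.3 One-Bit Mechanism with Synthetic Records

An operator $K$ on the centered functions in $L^2(P_j)$ has a kernel, centered in each argument, with $(Ku)(z)=\mathbb E[K(X_j,z)u(X_j)]$. It acts on vector-valued maps coordinatewise.

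**Lemma 2.** *For every centered map $A$ and $0<\eta\le1$, there is a self-adjoint $K$ with $0\preceq K\preceq I$ such that*
$$|K(x,z)|\le D:=2^{10}\eta^{-8}\quad\text{and}\quad\|A-KA\|\le\eta\|A\|_*.$$

*Proof.* Normalize $\|A\|_*=1$, and put $M=2/\eta$ and $\theta=(\eta/2)^6$. Let $A'$ be $A\mathbf 1_{\{\|A(x)\|\le M\}}$ minus its mean. Then $\|A'(x)\|\le2M$, and the fourth-moment bound gives $\|A-A'\|\le1/M$. Multiplication by an indicator and centering are contractions, so the singular values of $A'$ satisfy $\sum s_a^{4/3}\le1$.

Let $\Sigma$ have kernel $\langle A'(x),A'(z)\rangle$, and set $K=\Sigma(\Sigma+\theta I)^{-1}$. Since $0\preceq K\preceq\Sigma/\theta$, its kernel is bounded by $4M^2/\theta=D$. Moreover,
$$\|A'-KA'\|^2=\sum_a\frac{s_a^2\theta^2}{(s_a^2+\theta)^2}\le\sum_a\min\{s_a^2,\theta\}\le\theta^{1/3}.$$
Thus $\|A-KA\|\le1/M+\theta^{1/6}=\eta$. ∎

The mechanism takes a $k$-linear $H$, an accuracy $\eta$, and amplitudes $\rho_1,\dots,\rho_k\in[-1,1]$. It builds a synthetic record $Z_j$ for every user. In round $t$, it does the following for each $j\in B_t$.

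1. The curator obtains $K_j$ by applying Lemma 2 to $H_{t,j}(Z_{<t})$.
2. It publishes two independent samples $Z_j^+,Z_j^-$ from $P_j$ and the function
$$v_j(x)=\frac{K_j(x,Z_j^+)-K_j(x,Z_j^-)}{2D}\in[-1,1].$$
3. The user sends the sign $\sigma$ with probability $(1+\sigma\rho_tv_j(X_j))/2$.
4. The curator sets $Z_j=Z_j^\sigma$.

This protocol is simple, and it is $\epsilon'$-LDP when all $|\rho_t|\le\tanh(\epsilon'/2)$. Summing over the unused samples gives
$$\Pr(X=x,Z=z)=\prod_{t=1}^k\prod_{j\in B_t}P_j(x_j)P_j(z_j)\Big(1+\frac{\rho_t}{2D}K_j(x_j,z_j)\Big),\tag{2}$$
where $K_j$ depends on $z_{<t}$. In particular, $Z$ has exactly the prior law. Later questions are therefore computed on inputs for which the bound on $\|H\|_\square$ applies, however noisy the earlier answers were.

### 4.4 Optimal Number of Rounds

**Theorem 3 (Round reduction).** *Let $\operatorname{Var}f=1$, $r\ge1$ and $\gamma>0$. Suppose an $\epsilon$-LIP or $\epsilon$-LDP protocol has $\sqrt U\ge\lambda^{r+1}\|f_{>r}\|+\gamma$. Then for every $\epsilon'>0$, some simple $\epsilon'$-LDP protocol with at most $r$ rounds has utility at least*
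$$(\rho\gamma)^{36r}\,(16Ce^\epsilon r)^{-36r^2},$$
*with $C$ and $\rho$ as in Theorem 2.*

*Proof.* Apply Theorem 2(a) to the first $r$ degrees and Theorem 1 to $f_{>r}$:
$$\sqrt U\le\sum_{k\le r}(Ce^\epsilon k)^kI_k(f)+\lambda^{r+1}\|f_{>r}\|.\tag{3}$$
For some $k$, the $k$th term is at least $2^{-k}\gamma$, so $I_k(f)\ge\gamma(2Ce^\epsilon r)^{-r}$. Now use Theorem 2(b) and $8k\le8^r$. ∎

For an aggregate of fixed degree $r$, this gives $r$ rounds with polynomial loss. The next theorem, proved in Appendix D, shows that no round can be saved.

**Theorem 4.** *For all $r,n\ge1$, there is a $\pm1$-valued aggregate of degree $r+1$ and variance $1$, on $(r+1)n$ independent users, with the following properties.*

1. *Under either notion, a simple $(r+1)$-round protocol with budget $\epsilon$ has $U=\lambda^{2r+2}$.*
2. *For every $\epsilon'$, every $r$-round $\epsilon'$-LIP protocol has $U\le(2re^{\epsilon'})^{2r+2}/n$.*

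**Corollary 1 (Sharp threshold).** *Under either LIP or LDP, for all $\epsilon>0$, $r\ge1$ and $0<\delta\le\lambda^2$,*
$$\Gamma_r(\delta)>0\quad\Longleftrightarrow\quad\delta>\lambda^{2r+2}.$$

*Proof.* Above the threshold, apply Theorem 3 with $\epsilon'=\epsilon$ and $\gamma=(\sqrt\delta-\lambda^{r+1})/2$. At or below it, let $n\to\infty$ in Theorem 4. ∎

Now fix $\epsilon$, let $\delta\to0$, and take the least $r$ with $\lambda^{r+1}\le\sqrt\delta/2$. Theorem 3 turns any protocol of utility $\delta$ into a simple one with $O(\log\frac1\delta)$ rounds and utility $\exp(-O(\log^2\frac1\delta\,\log\log\frac1\delta))$.

The loss cannot be made arbitrarily small by allowing a larger fixed number of rounds.

**Proposition 1.** *Under $\epsilon$-LIP with $\epsilon\le0.01$, there is $c(\epsilon)>0$ such that for every $r$, some aggregate of degree $2$ and variance $1$ has $\mathrm{OPT}\ge c(\epsilon)$ and $\mathrm{OPT}_r\le0.9\,\mathrm{OPT}$.*

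The proof is in Appendix E.

### 4.5 Comparison with LDP-based Mechanisms

The two values of $\lambda$ have ratio $1+e^{-\epsilon}$. By Theorem 1, if $f=f_k\neq0$ and all prior probabilities are at least $1/(1+e^\epsilon)$, LIP improves on every LDP protocol by a factor of at least $(1+e^{-\epsilon})^{2k}$. Nevertheless, the two notions predict the same aggregates.

**Corollary 2.** *For a sequence of instances with variance $1$, the following are equivalent.*

1. *For some $\epsilon$, there are $\epsilon$-LIP protocols with $\liminf U>0$.*
2. *For some $r$, $\liminf\max_{k\le r}I_k(f)>0$.*
3. *For some $r$ and every $\epsilon'>0$, there are simple $r$-round $\epsilon'$-LDP protocols with $\liminf U>0$.*

*Proof.* Statement 1 implies 2 by (3) with $r$ large. Statement 2 implies 3 by Theorem 2(b). Statement 3 implies 1 because LDP implies LIP. ∎

### 4.6 Application to Statistics of the Histogram

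An aggregate is symmetric exactly when it is a function of the histogram. With a common prior, interaction never decides whether such an aggregate is predictable.

**Corollary 3.** *Suppose all users have the same prior, $f$ is symmetric with variance $1$, and some $\epsilon$-LIP protocol has $U\ge\delta>0$. Then a simple one-round $\epsilon$-LDP protocol has utility at least $c(\epsilon,\delta)>0$, independently of $N$, the alphabet and the prior.*

The proof is in Appendix F.

## 5 Conclusion

For independent users with known priors, utility above $\lambda^{2r+2}$ guarantees a constant utility with $r$ rounds and one bit per user, and this threshold is exact. The index $I_k$ identifies the predictable aggregates under both LIP and LDP.

We have not optimized the exponents, and we do not know whether the quasi-polynomial loss can be made polynomial. We make no claim about the time needed to find the best partition. Latent secrets and uncertain priors, which [1] also considers, are not covered.

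## Appendix A: Proof of Theorem 1

Fix a user, and let $h=1+m$ be her final posterior density. Expectations over her data are taken under her prior. Define
$$w_m=\lambda^2+\lambda m\ \text{ under LIP},\qquad w_m=\lambda^2(1+m)\ \text{ under LDP}.$$
We claim that every centered $u$ satisfies
$$\langle m,u\rangle^2\le\mathbb E[w_mu^2].\tag{4}$$

Under LIP, $h'=1+m/\lambda$ is a probability density. Hence $\langle m,u\rangle^2=\lambda^2\langle h',u\rangle^2\le\lambda^2\mathbb E[h'u^2]$, which is (4).

Under LDP, put $z=1/\mathbb E[1/h]$. By Cauchy–Schwarz,
$$\langle m,u\rangle^2=\langle h-z,u\rangle^2\le\mathbb E[hu^2]\;\mathbb E\frac{(h-z)^2}{h}=(1-z)\,\mathbb E[hu^2].$$
Let $a=\min h$ and $b=\max h$. Averaging $h+ab/h\le a+b$ gives $1+ab/z\le a+b$. The arithmetic–geometric mean inequality then gives $z\ge4ab/(a+b)^2$. Thus $1-z\le((b-a)/(b+a))^2\le\lambda^2$, which proves (4).

On functions $c+u$, with $c$ constant and $u$ centered, define the quadratic form
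$$Q_m(c+u)=c^2+2c\langle m,u\rangle+\mathbb E[w_mu^2].$$
It is affine in $m$. By (4), it dominates the positive semidefinite form $\langle h,\cdot\rangle^2$. Such dominations tensorize, so for scalar centered $f$,
$$\mathbb E[f\mid Y]^2\le\Big(\bigotimes_iQ_{m_i}\Big)(f).$$
The right side is affine in each $m_i$. By Lemma 1, its expectation is
$$\Big(\bigotimes_iQ_0\Big)(f)=\sum_S\lambda^{2|S|}\|f_S\|^2.$$
For vector-valued $f$, sum over the coordinates.

Under RR, $Y$ has the prior law and $\mathbb E[f_S\mid Y]=\lambda^{|S|}f_S(Y)$. This gives equality. ∎

## Appendix B: Proof of Theorem 2(a)

We use the unconditional martingale difference (UMD) property. Call a normed space *admissible* if it is isometric to a subspace of an $\ell_2$-sum of Hilbert spaces, Schatten classes $S_{4/3}$, and Hilbert-valued $L^4$ spaces.

**Fact [18, Sections 4.2 and 5.4].** *There is an absolute constant $\beta\ge1$ such that every martingale $M_0,\dots,M_T$ in an admissible space, and all constants $\theta_s\in[-1,1]$, satisfy*
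$$\mathbb E\Big\|\sum_s\theta_s(M_s-M_{s-1})\Big\|^2\le\beta^2\,\mathbb E\|M_T\|^2.$$

If $E$ is admissible, so is $L^2(E)$ over a finite probability space. An $\ell_2$-sum of spaces normed by $\|\cdot\|_*$ is also admissible.

**Step 1: Order the increments.** For blocks $B_1,\dots,B_k$ and a $k$-linear $F$, define
$$J_sF=\sum_{j_1\in B_1,\dots,j_k\in B_k}\ \sum_{s_1<\dots<s_k\le s}F_{\{j_1,\dots,j_k\}}\big[\Delta m_{j_1}(s_1),\dots,\Delta m_{j_k}(s_k)\big].$$
This is a martingale that moves only at steps of users in $B_k$. Write $JF$ for its final value. A $0$-linear function is a constant, and we put $J_sF=F$ for it.

Assign each user independently to a uniformly random block, and let $F$ be the $k$-linear part of $f$. Expand (1) in increments. Distinct users never move at the same step, so each nonzero term of degree $k$ lists its users in a definite time order. That order matches the blocks with probability $k^{-k}$. The average of $JF$ over assignments is therefore $k^{-k}\mathbb E[f_k\mid Y]$.

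Assume $\mathbb E[f_k\mid Y]\ne0$, and normalize it to a random variable $G$ of norm $1$. For some assignment, which we now fix,
$$\mathbb E\langle G,JF\rangle\ge k^{-k}\|\mathbb E[f_k\mid Y]\|.\tag{5}$$

**Step 2: Compute the adjoint of $J$.** For a vector-valued function $W$ of the transcript, let $W^{(j)}$ be the sum of the increments of its Doob martingale at user $j$'s steps. On Hilbert-valued variables, the maps $W\mapsto W^{(j)}$ are mutually orthogonal projections. Define
$$(R_tW)(x_{B_t})=\sum_{j\in B_t}m_j(x_j)\,W^{(j)}.$$
Here $x_{B_t}$ is a new variable with the prior law, independent of the transcript.

Let $\Phi$ be $t$-linear on $B_1,\dots,B_t$, with values in the same Hilbert space as $W$. Let $\widetilde\Phi$ be the same function, viewed as $(t-1)$-linear with values in the functions of $x_{B_t}$. We claim that
$$\mathbb E\langle W,J\Phi\rangle=\mathbb E\langle R_tW,J\widetilde\Phi\rangle.\tag{6}$$

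Write $J_s\widetilde\Phi=\sum_{j\in B_t}A_j(s)(x_j)$, where each $A_j(s)$ is a centered function of $x_j$ with final value $A_j$. The martingale $A_j(s)$ does not move at user $j$'s steps, and $m_j(s)$ moves only there. Hence $A_j(s)[m_j(s)]$ is a martingale, and
$$\big(A_j[m_j]\big)^{(j)}=\sum_sA_j(s-1)[\Delta m_j(s)].$$
Summing the right side over $j\in B_t$ gives $J\Phi$. By centering, terms with different users vanish on the right side of (6). That side therefore equals
$$\sum_j\mathbb E\langle W^{(j)},A_j[m_j]\rangle=\sum_j\mathbb E\big\langle W,(A_j[m_j])^{(j)}\big\rangle=\mathbb E\langle W,J\Phi\rangle.$$

Now put $G_k=G$ and $G_{t-1}=R_tG_t$, so that $G_t$ takes values in $\mathcal V_t$. Let $H$ be the average of $G_0$ over the transcript. It is $k$-linear, and $k$ applications of (6) give
$$\langle f,H\rangle=\langle F,H\rangle=\mathbb E\langle G,JF\rangle.\tag{7}$$

**Step 3: Bound $R_t$.** Let $W$ take values in an admissible space, and fix the transcript. The variables $e^{-\epsilon}m_j(x_j)$ are independent, centered and bounded by $1$. They are thus conditional means of independent uniform signs $\sigma_j$. Apply Jensen's inequality, and then apply the Fact for each fixed $\sigma$:
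$$\mathbb E\|R_tW\|^2\le e^{2\epsilon}\,\mathbb E\Big\|\sum_{j\in B_t}\sigma_jW^{(j)}\Big\|^2\le(\beta e^\epsilon)^2\,\mathbb E\|W\|^2.\tag{8}$$

**Step 4: Bound the slices.** Fix $t$. Applying (8) in Hilbert spaces gives $\|G_t\|\le(\beta e^\epsilon)^{k-t}$.

For a fixed transcript, the slice of $G_{t-1}$ at $j\in B_t$ is $x\mapsto m_j(x)G_t^{(j)}$. It has rank one and $|m_j|\le e^\epsilon$, so its $*$-norm is at most $\sqrt2e^\epsilon\|G_t^{(j)}\|_{\mathcal V_t}$.

Let $E$ be the $\ell_2$-sum over $j\in B_t$ of the slice spaces with their $*$-norms. Orthogonality of the projections gives
$$\mathbb E\|G_{t-1}\|_E^2\le2e^{2\epsilon}\|G_t\|^2.$$
Apply (8) in $E$ to $R_{t-1},\dots,R_1$, and then use Jensen's inequality for the average over the transcript. We obtain
$$\sum_{j\in B_t}\mathbb E\|H_{t,j}(X_{<t})\|_*^2\le2(\beta e^\epsilon)^{2k}.$$
This holds for every $t$, so $\|H\|_\square\le\sqrt2(\beta e^\epsilon)^k$. Together with (5) and (7), it proves part (a) with $C=\sqrt2\beta$. ∎

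## Appendix C: Proof of Theorem 2(b)

Assume $\mathbb Ef=0$ and $p=I_k(f)>0$. Choose blocks and $H$ attaining $p$, and let $F$ be the $k$-linear part of $f$. Run the mechanism of Section 4.3 with $\eta=p/(2k)$, so that $D=2^{18}(k/p)^8$. Define
$$\phi(\rho_1,\dots,\rho_k)=\mathbb E\langle f(X),H(Z)\rangle.$$
The variable $H(Z)$ is a function of the transcript with norm at most $1$. Hence the protocol has $U\ge\phi^2$. By (2), $\phi$ is a polynomial, and $f_S$ contributes a multiple of $\prod_t\rho_t^{|S\cap B_t|}$.

**Step 1: One coefficient is large.** Let $\mathcal L_t$ consist of the functions whose Hoeffding components each contain exactly one user of $B_t$. Define $\mathbf K_t$ by projecting onto $\mathcal L_t$ and then, for each $j\in B_t$, applying $K_j(x_{<t})$ in the variable $x_j$ to the part that contains $j$. This is a self-adjoint contraction on $L^2$.

The function $\mathbf K_{t-1}\cdots\mathbf K_1F$ lies in $\mathcal L_t$, because the earlier kernels do not depend on block $t$. So by (2), the coefficient of $\rho_1\cdots\rho_k$ in $\phi$ is
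$$(2D)^{-k}\langle\mathbf K_k\cdots\mathbf K_1F,H\rangle=(2D)^{-k}\langle F,\mathbf K_1\cdots\mathbf K_kH\rangle.$$
Lemma 2 and $\|H\|_\square\le1$ give $\|H-\mathbf K_tH\|\le\eta$ for each $t$. Therefore
$$\|H-\mathbf K_1\cdots\mathbf K_kH\|\le\sum_t\|\mathbf K_1\cdots\mathbf K_{t-1}(H-\mathbf K_tH)\|\le k\eta=p/2.$$
Since $\|F\|\le1$, the coefficient is at least $a=(p/2)(2D)^{-k}$.

**Step 2: Choose the amplitudes.** For independent uniform signs $\sigma_t$, let
$$\psi(u)=\mathbb E_\sigma\big[\sigma_1\cdots\sigma_k\,\phi(\sigma_1u,\dots,\sigma_ku)\big].$$
Only monomials that are odd in every amplitude survive, so the coefficient of $u^k$ is at least $a$. The coefficient of $u^n$ is a signed average of the quantities $\mathbb E\langle f_n(X),H(Z)\rangle$ at amplitudes $\pm1$. Its absolute value is therefore at most $1$.

Let $g=\max|\phi|$ on $[-\rho,\rho]^k$. Since $\rho\le1/2$, the truncation of $\psi$ at degree $n$ is bounded by $g+2^{-n}$ on $[-\rho,\rho]$.

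V. A. Markov's coefficient inequality [19] implies that, for a real polynomial of degree at most $n$ bounded by $1$ on $[-1,1]$, the coefficient of $u^k$ is at most $n^k/k!$ in absolute value. Thus, for $n\ge k$,
$$a\rho^k\le\frac{n^k}{k!}(g+2^{-n})\le4^ke^{n/4}(g+2^{-n}).$$
Put $b=a(\rho/4)^k\le8^{-k}/2$ and $n=\lceil4\ln(1/b)\rceil\ge k$. Then
$$g\ge e^{-1/4}b^2-b^{4\ln2}\ge b^2/2.$$
Finally,
$$b\ge\Big(\frac{\rho p^9}{2^{22}k^8}\Big)^k\ge2\Big(\frac{\rho p}{8k}\Big)^{9k}.$$
The amplitudes attaining $g$ give an $\epsilon'$-LDP protocol with $U\ge b^4/4\ge(\rho p/8k)^{36k}$. ∎

## Appendix D: Proof of Theorem 4

Put $k=r+1$ and take $k$ layers of $n$ users. Each user $j$ holds a uniform sign $b_j$. Each user above the first layer also holds a uniform pointer $a_j$ into the preceding layer. Let $f$ be the product of the $k$ signs on the pointer path from the first user of layer $k$. It is $k$-linear and has variance $1$.

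**Achievability.** The layers speak in order. User $j$ announces $y_j=\xi_jb_jy_{a_j}$, where $\xi_j$ is a private sign of mean $\lambda$. The factor $y_{a_j}$ is omitted in the first layer.

Her posterior density takes the values $1\pm\lambda$, which is allowed under the relevant notion. The announcement of the first user of layer $k$ equals $f$ times $k$ independent noise signs. Hence $U\ge\lambda^{2k}$, and Theorem 1 gives equality.

**Converse.** In this part, $s$ counts rounds. Put $\Lambda=2e^{\epsilon'}$. After round $s$, let $M_1(s)$ be the vector of posterior means of the signs in layer 1. For $t\ge2$, let $M_t(s)$ be the matrix whose $(j,a)$ entry is the posterior mean of $b_j\mathbf 1_{\{a_j=a\}}$ in layer $t$.

The increments $\Delta_t(s)$ have entries bounded by $\Lambda$ for $t=1$ and by $\Lambda/n$ for $t\ge2$. By Lemma 1, $\mathbb E[f\mid Y]$ is the first entry of $M_k(r)\cdots M_1(r)$. Expand this product into the $r^k$ terms $\Delta_k(s_k)\cdots\Delta_1(s_1)$.

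Fix one term. Since $k>r$, there is a first $t$ with $s_{t+1}\le s_t$. The vector $y=\Delta_t(s_t)\cdots\Delta_1(s_1)$ has entries bounded by $\Lambda^t$.

Condition on the history before round $s_t$. Because $s_1<\dots<s_t$, each $y_a$ is then a centered function of the message of user $a$ in layer $t$. These entries are independent of each other and of $\Delta_{t+1}(s_{t+1})$. Thus every entry of $\Delta_{t+1}(s_{t+1})y$ has second moment at most
$$n(\Lambda/n)^2\Lambda^{2t}=\Lambda^{2t+2}/n.$$
Each remaining matrix multiplies the largest $L^2$ norm of an entry by at most $\Lambda$. So each term has norm at most $\Lambda^k/\sqrt n$, and $\sqrt U\le(r\Lambda)^k/\sqrt n$. ∎

## Appendix E: Proof of Proposition 1

Index $N=4^L$ users by $\{0,1\}^{2L}$ in lexicographic order. User $j$ holds a uniform sign $b_j$ and an independent pointer $a_j$. With probability $1/2$ the pointer is empty. Otherwise, for a uniform $\ell\le L$, it is a uniform string whose first disagreement with $j$ is at digit $\ell$.

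Put $\pi_{ji}=4\Pr(a_j=i)$ for $i<j$, and $\pi_{ji}=0$ otherwise. Over a uniform $j$, the weight $w_j=\sum_i\pi_{ji}$ has mean $1$ and variance $1/L$. Also $\sum\pi_{ji}^2\le2^{1-L}N$.

With $\kappa=e^\epsilon-1$, and for pairs with $\pi_{ji}>0$, define
$$A_j=\frac{2b_j\mathbf 1_{\{a_j\text{ empty}\}}}{\kappa},\qquad V_{ji}=\frac{b_j\mathbf 1_{\{a_j=i\}}}{\kappa\Pr(a_j=i)},\qquad f=\sum_jA_j+\sum_{j,i}\pi_{ji}V_{ji}A_i.$$
Then $\operatorname{Var}f=(2\kappa^{-2}+8\kappa^{-4})N$. Under LIP, $|m_j|\le\kappa$, so the posterior means $u_j$ of $A_j$ and $v_{ji}$ of $V_{ji}$ lie in $[-1,1]$.

**Many rounds.** Let the users speak in order as in Appendix D, taking $y_{a_j}=1$ unless $a_j$ is an earlier user. The announcements are independent uniform signs, with $u_j=e^{-\epsilon}y_j$ and $v_{ji}=e^{-\epsilon}y_jy_i$. Hence
$$U=\sum_j(e^{-\epsilon}+e^{-2\epsilon}w_j)^2\ge4e^{-4\epsilon}N\ge3.84N.$$

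**At most $r$ rounds.** Let $s$ count rounds, and put
$$W_j=\sum_{s,i}\pi_{ji}\,u_i(s-1)\,\Delta v_{ji}(s).$$
The difference between $\mathbb E[f\mid Y]$ and $\sum_j(u_j+W_j)$ is the sum over $s$ of
$$\sum_{j,i}\pi_{ji}\,v_{ji}(s-1)\,\Delta u_i(s)+\sum_{j,i}\pi_{ji}\,\Delta v_{ji}(s)\,\Delta u_i(s).$$
By Lemma 1, the first sum has second moment at most $4\sum_i\mathbb E(\sum_j\pi_{ji}v_{ji}(s-1))^2\le4\sum\pi_{ji}^2$. The terms of the second sum are orthogonal, so its second moment is at most $16\sum\pi_{ji}^2$. The difference thus has norm $o(\sqrt N)$ as $L\to\infty$, uniformly over $r$-round protocols.

The variables $u_j+W_j$ are orthogonal, and $\|W_j\|\le w_j$. Define
$$c(i,j)=\sum_s\mathbb E\big[u_i(s-1)^2\,(\Delta u_j(s))^2\big].$$
Cauchy–Schwarz gives $\mathbb E[u_jW_j]\le\sum_i\pi_{ji}\sqrt{c(i,j)}$. Expanding the martingale $u_iu_j$ gives $c(i,j)+c(j,i)\le1$.

Under the distribution $\pi/N$, a pair is drawn by choosing a uniform level $\ell$ and a uniform prefix of length $\ell-1$. Then $i$ and $j$ are uniform in the two halves below that prefix.

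For any function from users to $[0,M]$, the means on the two halves differ by at most $M/\sqrt L$ on average. This follows from the orthogonality of dyadic martingale increments. Apply it, for each round and transcript, to $u_i(s-1)^2\in[0,1]$ and to $(\Delta u_i(s))^2\in[0,4]$. The averages of $c(i,j)$ and $c(j,i)$ then differ by at most $8r/\sqrt L$.

The average of $c(i,j)$ is therefore at most $1/2+o(1)$. By concavity of the square root,
$$U\le(2+\sqrt2+o(1))N<0.9\cdot3.84N$$
for large $L$. Normalizing $f$ completes the proof. ∎

## Appendix F: Proof of Corollary 3

By (3), there is a $k$ with $I_k(f)\ge p$, where $k$ is bounded above and $p>0$ is bounded below in terms of $\epsilon$ and $\delta$ only. Take blocks and $H$ attaining $I_k(f)$, and let $F$ be the $k$-linear part of $f$. Averaging $H$ over permutations within blocks preserves $\langle F,H\rangle$ and does not increase $\|H\|_\square$. We may thus assume that both $F$ and $H$ are symmetric within blocks.

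For a centered function $e$ of norm $1$, define
$$F^e=\mathbb E\Big[F\cdot|B_1|^{-1/2}\sum_{j\in B_1}e(X_j)\ \Big|\ X_{>1}\Big],$$
and define $H^e$ in the same way. Both are $(k-1)$-linear and symmetric within blocks. Cauchy–Schwarz gives $\|F^e\|\le1$ and $\|H^e\|\le1$, and also $\|H^e\|_\square\le1$ when $k\ge2$.

All slices of $H$ in the first block coincide. Apply Lemma 2 to this slice with $\eta=p/2$, and diagonalize $K$ with eigenvalues $\kappa_a$ and orthonormal eigenfunctions $e_a$. The kernel bound gives $\sum_a\kappa_a\le D$ and $\kappa_a\|e_a\|_\infty^2\le D$. Moreover,
$$\sum_a\kappa_a\langle F^{e_a},H^{e_a}\rangle=\langle F,\mathbf K_1H\rangle\ge p/2.$$
By Parseval's identity, the terms with $\kappa_a<p/4$ contribute at most $p/4$. Hence some eigenfunction $e$ satisfies
$$\|e\|_\infty^2\le4D/p,\qquad\langle F^e,H^e\rangle\ge p/(4D).$$

Repeat this argument for the remaining blocks. We obtain functions $e_1,\dots,e_k$ whose supremum norms are bounded above, and a vector $F^{e_1\cdots e_k}\in\mathbb R^q$ whose norm is bounded below, in terms of $p$ and $k$ only.

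In one round, each $j\in B_t$ sends a sign $\sigma_j$ with conditional mean $\rho\,e_t(X_j)/\|e_t\|_\infty$, where $\rho=\tanh(\epsilon/2)$. This protocol is simple and $\epsilon$-LDP, and $m_j=\sigma_j\rho\,e_t/\|e_t\|_\infty$. The signs are independent and uniform, so the terms of (1) are orthogonal. Keeping only those from $F$ gives
$$U\ge\|F^{e_1\cdots e_k}\|^2\prod_{t=1}^k\frac{\rho^2}{\|e_t\|_\infty^2}\ge c(\epsilon,\delta).\qquad∎$$
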